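# How Far to Look Ahead: A Trichotomy for Constrained Decoding with LL(1) Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be steered towards a grammar by weighting each token with the probability of a grammatical continuation. CTRL-CFG makes this cheap for LL(1) grammars by marginalizing a hidden Markov model over only the next $k$ tokens. We ask how large $k$ must be to sample accurately at all lengths up to $n$. For every LL(1) grammar and every HMM with positive parameters, the answer is $O(\log n)$, or $\Theta(n)$, or exactly one of
$$\Theta(n^{2/3}),\quad \Theta(n^{4/5}),\quad \Theta(n^{8/9}),\quad \Theta(n^{16/17}),\ \dots$$
All these rates occur. Sublinear windows are accurate only when an automaton of polynomial size already captures almost all of the target distribution. JSON needs a linear window for every positive HMM.

## 1 Introduction

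Constrained decoding aims to sample from a language model conditioned on a grammar. Masking invalid tokens guarantees grammatical prefixes, but distorts this distribution (Park et al., 2024). An HMM surrogate can correct the distortion by marginalizing over all continuations (Zhang et al., 2024). For context-free grammars, doing so at every token is expensive.

CTRL-CFG (Anonymous, 2026) replaces the probability of completing a word of length $n$ by the probability of remaining a valid prefix for $k$ more tokens. For a fixed LL(1) grammar and HMM, decoding then takes $O(nk^2)$ time. The substitute is an upper bound that tightens with $k$. This does not bound the error of the samples, as the window slides and its errors accumulate.

**We determine which growth rates the required window can have.** To isolate the effect of the window, we let the surrogate be perfect: the language model is the HMM itself.

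Finite-state intuition suggests two regimes. Either the distant future is forgotten exponentially fast and $k\approx\log n$ suffices, or it is not forgotten and $k\approx n$ is needed. We show that LL(1) grammars add one discrete family, $n^{2^j/(2^j+1)}$, and nothing else (Section 3). The proof shows that any sublinear window forces the output to be a long list of short items. The rate is then set by how often the sampler leaves that list too early (Section 4). Grammars over four tokens attain each rate (Section 6).

## 2 Preliminaries

**Notation.** We write $x_{0:t}$ for the first $t$ tokens of $x$. For a distribution $P$ on sequences, $P(x)$ is the probability of starting with $x$. The total variation distance on the first $t$ tokens is $\mathrm{TV}_t$. The letters $c,C$ denote positive constants that may change between lines, and $\lesssim,\asymp$ hide such constants. For a sequence $\nu$, we put $\nu[R,R']=\sum_{R\le r\le R'}\nu(r)$. Convolution is $*$, and $|\cdot|$ is the entrywise $\ell_1$ norm on vectors and matrices.

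**Grammars.** Let $G$ be an LL(1) grammar with start symbol $S$ and rules of the forms $A\to\epsilon$, $A\to a$, $A\to B$ and $A\to BC$. Every nonterminal is reachable and, without loss of generality, derives a nonempty word. The language $\mathsf L$ is infinite, and each word has a single $\mathsf{eos}$, at its end. Its set of prefixes is $\mathsf{PL}$. A *component* is a maximal set of mutually reachable nonterminals.

We use three standard properties of LL(1) parsing.

- A prefix $x$ determines the leftmost derivation up to its last token. The remaining nonterminals form the *stack* $\beta(x)$, which generates the completions of $x$ unambiguously. The prefix language also has an unambiguous grammar (Anonymous, 2026, Thm. 4).
- Every completion of $x$ has length at least $c|\beta(x)|-C$. Indeed, a repeated symbol in a run of nullable stack symbols would make $G$ ambiguous.
- The stack height changes by $O(1)$ while one token is processed.

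**Hidden Markov models.** An HMM $p$ is *positive* if all its initial, transition and emission probabilities are positive. We assume this throughout. Let $\rho\in[1,\infty)$ be the radius of convergence of $\sum_{x\in\mathsf L}p(x)z^{|x|}$, and give $x$ the *weight* $w(x)=\rho^{|x|}p(x)$. Positivity gives, uniformly in $x$ and $y$,
$$w(xy)\asymp w(x)\,w(y).\tag{1}$$
Changing the initial hidden state also changes weights by at most a constant factor.

Let $\nu_A(r)$ be the total weight of the length-$r$ words of $A$, and let $W_A(z)=\sum_r\nu_A(r)z^r$. We put $Z_m=\nu_S(m)$ and call $m$ *admissible* if $Z_m>0$.

**Theorem 1** (Banderier & Drmota, 2015)**.** *Take a context-free grammar with nonnegative rule weights and no derivation $A\Rightarrow^+A$. Let $\nu(r)$ be the total weight of its derivations of length-$r$ words. There is a $d$ such that, on each residue class modulo $d$, either $\nu(r)$ is eventually zero or $\nu(r)\sim C\theta^r r^s$ with $C,\theta>0$. Here $s=-1-2^{-j}$ for an integer $j\ge1$, or $s=-1+i2^{-j}$ for integers $i\ge1$, $j\ge0$.*

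The theorem applies to HMM weights after annotating nonterminals with hidden states. In particular, admissible lengths have bounded gaps. The weights of length-$r$ *prefixes* of a language satisfy $\nu(r+1)\le\rho\,\nu(r)$, so for them $\theta$ and $s$ are the same on all residue classes.

By (1), each $W_A$ has radius at least 1. Theorem 1 leaves three possibilities for such a sequence.

**Definition 1** (Light, heavy, divergent)**.** *The sequence $\nu$ is* light *if it decays exponentially. It is* heavy *of index $\alpha=2^{-j}$, $j\geq1$, if $\nu[R,2R]\asymp R^{-\alpha}$. It is* divergent *of order $a>0$ if $\nu[R,2R]\asymp R^{a}$. Light and heavy sequences have order 0.*

A nonterminal $A$ inherits these terms from $\nu_A$. The order of a stack is the sum of the orders of its symbols. By (1), it is at most the order of $S$.

## 3 The Required Window

At an admissible length $m$, the target $P_m$ is the HMM conditioned on $x_{0:m}\in\mathsf L$. Define
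$$F_r(x)=\sum_{|y|=r,\ xy\in\mathsf L}w(xy),\qquad H_r(x)=\sum_{|y|=r,\ xy\in\mathsf{PL}}w(xy).$$
Then $P_m(x)=F_{m-|x|}(x)/Z_m$. The window sampler draws its next token from
$$Q_k(a\mid x)=H_{k-1}(xa)/H_k(x).\tag{2}$$
The window includes the candidate token, so $k=1$ is masking. As in CTRL-CFG, the sampler switches to exact marginals when only $k$ tokens remain. If a denominator vanishes, it emits a failure symbol from then on. Its total variation error is therefore
$$\mathrm{err}(m,k)=\mathrm{TV}_{m-k}(Q_k,P_m),$$
and is zero for $k\ge m$.

**Definition 2** (Required window)**.** *Let $k^*_\varepsilon(n)$ be the least $k_0$ such that $\mathrm{err}(m,k)\le\varepsilon$ for all $k\ge k_0$ and all admissible $m\le n$.*

**Theorem 2** (Trichotomy)**.** *For every LL(1) grammar and positive HMM, there is an $\varepsilon_0>0$ such that one of the following holds for all fixed $\varepsilon\in(0,\varepsilon_0)$:*

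1. $k^*_\varepsilon(n)=O(\log n)$;
2. $k^*_\varepsilon(n)=\Theta\big(n^{2^j/(2^j+1)}\big)$ *for an integer $j\ge1$ independent of $\varepsilon$;*
3. $k^*_\varepsilon(n)=\Theta(n)$.

*The rates $\Theta(\log n)$, $\Theta(n)$ and every rate in case 2 occur with one-state HMMs.*

So no required window lies strictly between $\log n$ and $n^{2/3}$. At the required window, the cost bound $nk^2$ of CTRL-CFG is either $O(n\log^2n)$ or $\Omega(n^{7/3})$.

## 4 Lists and Early Exits

### 4.1 Targets That Ignore the Deadline

The process $Q_k$ does not know $m$. If it is accurate, targets of very different lengths must agree until shortly before they end. We first study this condition alone.

**Definition 3** (Deadline-free)**.** *The targets are* deadline-free *if there are $n_i\to\infty$, $k_i=o(n_i)$, $\varepsilon_i\to0$ and arbitrary distributions $Q^{(i)}$ such that $\mathrm{TV}_{m-k_i}(Q^{(i)},P_m)\le\varepsilon_i$ for all admissible $m\in[k_i,n_i]$.*

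**Definition 4** (Loop)**.** *A component $\mathcal C$ with a cycle is* tail-recursive *if its rules that stay in $\mathcal C$ have the form $A\to B$ or $A\to DB$, with $B\in\mathcal C$ and $D\notin\mathcal C$. The words generated by these $D$ are its* items*. It is a* loop *if every such $D$ is light and the words $u$ with $A\Rightarrow^*uA$, for $A\in\mathcal C$, have infinite total weight.*

An *entry* is a leftmost sentential form $x_0A_0\gamma$ in which, for the first time in the derivation, the leftmost nonterminal belongs to a loop. A word with this entry consists of the header $x_0$, a list of items, and a *footer*. The footer is generated by $\delta\gamma$, where $A\to\delta$ is the rule that leaves the loop.

**Theorem 3** (Deadline-free targets are lists)**.** *If the targets are deadline-free, then $P_\infty(x)=\lim_mP_m(x)$ exists along admissible lengths. Under $P_\infty$, the derivation almost surely enters a loop and never leaves it. Moreover,*
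$$\sup_{m\ge k}\mathrm{TV}_{m-k}(P_m,P_\infty)\to0\qquad(k\to\infty).$$

The idea is that a stack determines a profile of weights over completion lengths. Deadline-freeness makes this profile flat across many scales, and only a loop produces a flat profile.

Call $B$ *repeatable* if some $A$ derives a sentential form that contains $A$ and, at another position, $B$.

**Corollary 4.** *Suppose every nonterminal in a tail-recursive component is repeatable. Then, for every positive HMM, the targets are not deadline-free and case 3 holds.*

This covers JSON, Dyck languages and arithmetic expressions. Their main recursion branches, and their tail recursions (strings, digits, whitespace) are repeatable. The obstruction applies to every sampler that ignores the target length until the last $o(n)$ tokens, whatever guide it uses.

**Corollary 5.** *In cases 1 and 2, the stack has height $O(\log m)$ throughout, with $P_m$-probability $1-o(1)$. Hence a finite automaton with $m^{O(1)}$ states accepts a subset of $\mathsf L$ of $P_m$-probability $1-o(1)$.*

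### 4.2 The Rate of Early Exits

Under the target, the footer is short and begins just before the deadline. The window cannot see the deadline, so any footer that outlasts the window looks acceptable. For an entry, let $g(k)$ collect the weights of the length-$k$ prefixes of its footers. The sampler starts a footer by mistake at a rate of about $|g(k)|$ per token.

**Theorem 6** (The footer sets the rate)**.** *Suppose $\liminf_n k^*_\varepsilon(n)/n=0$ for every $\varepsilon>0$. Then $|g|$ is light or heavy for every entry. If it is always light, then $k^*_\varepsilon(n)=O(\log n)$. Otherwise there is a least index $\alpha$ among the entries, and $k^*_\varepsilon(n)=\Theta(n^{1/(1+\alpha)})$ for all small $\varepsilon$.*

If the hypothesis fails, case 3 holds, since $k^*_\varepsilon(n)\le n$ and $k^*_\varepsilon$ grows as $\varepsilon$ decreases. If it holds, $\alpha=2^{-j}$ gives the exponents of Theorem 2. The proofs are in Appendix A.

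## 5 Related Work

**Grammar-constrained decoding.** Park et al. (2024) and Nie et al. (2026) analyze the bias of masking in terms of future validity. Exact HMM marginals are available for regular languages (Zhang et al., 2024), unambiguous grammars (Marzouk & de La Higuera, 2022) and deterministic pushdown automata (Scribner et al., 2026). Collura et al. (2026) keep decoding feasible under a token budget. The window sampler is due to Anonymous (2026). We know of no earlier analysis of how its window must grow.

**Fixed-lag approximations.** Conditioning a finite Markov chain on survival is classical (Darroch & Seneta, 1965). Under exponential forgetting, logarithmic lags suffice for smoothing (Olsson et al., 2008), and case 1 is the analogue of that result. Lin et al. (2013) survey look-ahead in sequential Monte Carlo. Arista et al. (2025) study a sliding conditioning horizon for non-intersecting diffusions. We assume no forgetting of the parser state, and it fails in general even for one-state HMMs.

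**Analytic combinatorics.** The dyadic coefficient exponents are due to Banderier & Drmota (2015), and our examples use their idea of nesting critical tree equations. Loops correspond to supercritical sequences (Flajolet & Sedgewick, 2009, Sec. V.2). Bodini & Durand (2026) classify critical components in order to sample trees of a known size. What we add is that accuracy of a short window forces the list structure, and that the footer exponent then determines the window.

## 6 Examples

We use a one-state HMM with $p(\mathtt b)=p(\mathtt c)=4/9$ and $p(\mathtt a)=p(\mathsf{eos})=1/18$.

**Polynomial windows.** For $j\ge1$, take the LL(1) grammar
$$S\to\mathtt c\,S\mid T_j\,\mathsf{eos},\qquad T_0\to\mathtt b\mid\mathtt c,\qquad T_i\to\mathtt b\mid\mathtt a\,T_{i-1}T_iT_i\quad(1\le i\le j).$$
Scale probabilities by $9/4$, so that $\mathtt b,\mathtt c$ have weight 1 and $\mathtt a,\mathsf{eos}$ have weight $1/8$. Let $t_i(z)$ and $u_i(z)$ generate the words and the nonempty prefixes of $T_i$. Then $t_0=u_0=2z$, and
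$$t_i=\frac{2z}{1+\sqrt{1-z^2t_{i-1}/2}},\qquad u_i=\frac{z+z(1+u_{i-1})/8}{1-z\,t_{i-1}(1+t_i)/8}.$$
By induction, $t_i(1)=2$ and $2-t_i(z)\asymp(1-z)^{2^{-i}}$. In particular, $\rho=9/4$. The denominator of $u_i$ equals $1/4$ at $z=1$, so $u_i(1)$ is finite and $u_i(1)-u_i(z)\asymp(1-z)^{2^{-i}}$. Theorem 1 now gives $g(k)\asymp k^{-1-2^{-j}}$.

At a prefix $\mathtt c^t$, the sampler leaves the list with probability
$$\lambda_k=\frac{g(k)}{1+g[1,k]}\asymp g(k).$$
The footers have finite total weight, so $P_m(\mathtt c^{m-k})\to1$ as $k\to\infty$, uniformly in $m$. Thus
$$\mathrm{err}(m,k)=1-(1-\lambda_k)^{m-k}+o(1),$$
and $k^*_\varepsilon(n)=\Theta(n^{2^j/(2^j+1)})$ for every $\varepsilon\in(0,1)$.

**Logarithmic and linear windows.** Replacing $T_j$ by $T\to\mathtt aT\mid\mathtt b$ gives $\lambda_k\asymp8^{-k}$ and the rate $\Theta(\log n)$. The grammar $S\to T\,\mathsf{eos}$, $T\to\mathtt aTT\mid\mathtt b$ has the rate $\Theta(n)$ by Corollary 4. This completes Theorem 2.

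## 7 Limitations

The results concern exact target lengths and a fixed grammar and HMM. The constants may be large, and they depend on $\varepsilon$. The error of an imperfect surrogate is not addressed. We do not classify the rates within $O(\log n)$. The proofs use positivity, and we leave open whether the trichotomy extends to HMMs with zero entries.

## 8 Conclusion

An accurate look-ahead window is at most logarithmic, linear, or of order $n^{2^j/(2^j+1)}$. Short windows can serve long lists of small items. When the length of the output comes from nested recursion, as in JSON, the sampler must account for the deadline during a constant fraction of the generation.

## References

Anonymous. CTRL-CFG: Tractable constrained decoding with LL(1) grammars. Under review at ICLR 2027, 2026.

J. Arista, D. Remenik, and A. Sepúlveda. Myopic non-intersection in a periodic potential. arXiv preprint, 2025.

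S. Asmussen. *Applied Probability and Queues*. Springer, 2nd edition, 2003.

C. Banderier and M. Drmota. Formulae and asymptotics for coefficients of algebraic functions. *Combinatorics, Probability and Computing*, 24(1):1–53, 2015.

O. Bodini and F. Durand. Entropic sampling of exact-size context-free trees in linear time. arXiv:2612.02661, 2026.

V. Collura, K. Tit, E. Giunchiglia, M. Papadakis, and M. Cordy. Stay within your bounds: Distance-guided decoding for guaranteed context-free grammar compliance. arXiv:2608.28229, 2026.

J. N. Darroch and E. Seneta. On quasi-stationary distributions in absorbing discrete-time finite Markov chains. *Journal of Applied Probability*, 2(1), 1965.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

M. Lin, R. Chen, and J. S. Liu. Lookahead strategies for sequential Monte Carlo. *Statistical Science*, 28(1), 2013.

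R. Marzouk and C. de La Higuera. Marginal inference queries in hidden Markov models under context-free grammar constraints. arXiv:2206.12862, 2022.

W. Nie et al. Future validity is the missing statistic: From impossibility to Φ-estimation for grammar-faithful speculative decoding. arXiv:2605.07698, 2026.

J. Olsson, O. Cappé, R. Douc, and E. Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli*, 14(1), 2008.

K. Park, J. Wang, T. Berg-Kirkpatrick, N. Polikarpova, and L. D'Antoni. Grammar-aligned decoding. *NeurIPS*, 2024.

M. Scribner, A. Vergari, and V. Belle. Tractable hierarchical control of autoregressive language models. arXiv:2607.20483, 2026.

H. Zhang, P.-N. Kung, M. Yoshida, G. Van den Broeck, and N. Peng. Adaptable logical control for large language models. *NeurIPS*, 2024.

## A Proofs

In A.1–A.3 the targets are deadline-free. We drop the index $i$ and write $Q$ for $Q^{(i)}$. Increasing $k$ preserves Definition 3, so we assume $k\to\infty$. Put $T=\lfloor\sqrt{kn}\rfloor$, so that $k\ll T\ll n$.

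For any $t=O(T)$, compare $Q$ with $P_m$ for an admissible $m\in[t+k,t+k+C]$. Under $P_m$, the prefix $x_{0:t}$ has a completion of length $O(k)$. Hence, uniformly in $t$,
$$|\beta(x_{0:t})|=O(k)\quad\text{with }Q\text{-probability }1-o(1).\tag{3}$$

### A.1 Typical Stacks

**Lemma 7.** *The start symbol has order 1, so $Z_m=O(1)$. With $Q$-probability $1-o(1)$, the stack $\beta(x_{0:T})$ has order 1.*

*Proof.* For $|x|=T$, write $\mu_x(r)=F_r(x)$. We estimate $\mu_x$ from the hypothesis and then from the stack.

*From the hypothesis.* Let $s$ be the largest exponent of $Z_m$ among the residue classes with $\theta=1$. For $k\le r\le n-T$,
$$\sum_x|\mu_x(r)-Q(x)Z_{T+r}|\le2\varepsilon Z_{T+r}.$$
This also holds for inadmissible lengths, where both sides vanish. Fix $\eta>0$, sum over $r\in[\eta T,3\eta T]$, and apply Markov's inequality. With $Q$-probability $1-o(1)$,
$$\mu_x[\eta T,3\eta T]\asymp Q(x)\,T^{1+s}\,\eta(1+\eta)^s.\tag{4}$$
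The constants here and below do not depend on $\eta$. We use finitely many fixed values of $\eta$. Take any $x$ with $Q(x)>0$ that satisfies (3), and (4) for all of them. Write $\beta=\beta(x)$ and $R=\eta T$.

*Heavy symbols.* Let $\Lambda(R)$ be the sum of $R^{-\alpha}$ over the heavy symbols of $\beta$, each with its own index $\alpha$. We claim that
$$\mu_x[R,3R]\ge c\,\Lambda(R)\,\mu_x[0,R].\tag{5}$$
Fix a heavy position, and group the completions of length at most $R$ by their words at all other positions. In each group, put any word of length in $[R,2R]$ at the fixed position. By (1), the resulting completions have at least $cR^{-\alpha}$ times the weight of the group. Each has length in $[R,3R]$ and arises from at most three positions. This proves (5).

By (4), $\mu_x[R,3R]\lesssim\mu_x[R/3,R]$, so $\Lambda(R)\le C$. Also $\Lambda(R)\le J^{-c}\Lambda(R/J)$ for $J\ge1$. By including smaller values of $\eta$, we can therefore make $\Lambda(R)$ smaller than any prescribed constant.

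*From the stack.* The stack has boundedly many divergent symbols, as its order is at most that of $S$. Fix a shortest word for each. Draw the words of the other symbols with probability proportional to the weight of the whole word. Let $N_x$ be the normalizing constant and $\xi$ the total length drawn.

By (1), the conditional law of each length given the other words is within a constant factor of the normalized $\nu_A$. The heavy symbols contribute more than $R/4$ with probability at most $C\Lambda(R)$, by Markov's inequality applied to lengths truncated at $R$. The total length of the light symbols has an exponential moment at most $C^{|\beta|}$, and $|\beta|=o(R)$. Hence
$$\Pr(\xi>R/2)\le C\Lambda(R)+e^{-cR}\le\tfrac12.\tag{6}$$

Let $a$ be the order of $\beta$, and suppose $a=0$. Then $\mu_x/N_x$ is the law of $\xi$. By (5) and (6), $\Pr(R\le\xi\le3R)\ge c\Lambda(R)$. This probability is positive by (4). It is therefore also at least $e^{-CR}$, because a single completion has weight at least $e^{-CR}w(x)$ and $N_x\le C^{|\beta|}w(x)$. For large $J$, (6) gives
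$$\Pr(\xi\ge JR)\le C\Lambda(R)+e^{-cJR}\le C\Pr(R\le\xi\le3R),$$
with $C$ independent of $J$. For $\eta=1/J$, however, (4) makes the ratio of these probabilities at least $cJ$. This is a contradiction.

So $a>0$. By (1), $\mu_x/N_x$ is termwise comparable to the convolution of the law of $\xi$ with the divergent $\nu_A$. With (6), this gives $\mu_x[R,3R]\asymp N_xR^a$. Compare this with (4) at $\eta=1/J$, $1$ and $J$. We get $J^{-a}\asymp J^{-1}$ and $J^a\asymp J^{1+s}$. Only finitely many values of $a$ are possible, so a large fixed $J$ forces $a=1$ and $s=0$. ∎

### A.2 The Weight Lies in Loops

**Lemma 8.** *For any LL(1) grammar and positive HMM, a repeatable nonterminal is not divergent.*

*Proof.* If $A$ derives a form containing $A$ and $B$, then unambiguity and (1) give $W_A(z)\ge cW_A(z)W_B(z)$ on $[1/2,1)$. So $W_B$ is bounded. ∎

**Lemma 9.** *The limit $P_\infty$ exists, and its entries have total probability 1.*

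*Proof.* By Theorem 1, $P_m(x)$ converges along each admissible residue class for a suitable modulus. Definition 3, applied at lengths near $n_i$, makes these limits equal.

*Shapes.* Consider a parse tree with a divergent root $A$. By Lemma 8, its nodes in the component of $A$ form a path. Let $B$ be the last node of the path. The subtrees hanging off the path above $B$ have non-divergent roots. The tree thus splits into a *context* $A\Rightarrow^*uBv$, a rule that leaves the component, and the subtrees of that rule.

Repeat this in the divergent subtrees. This partitions $\mathsf L$ into finitely many *shapes*. Each shape has boundedly many freely chosen *factors*, and each factor is a context or a word of a non-divergent symbol. By (1), the weight of a word is comparable to the product of the weights of its factors. Here a context has length $|uv|$ and weight $w(uyv)$ for a fixed word $y$ of $B$, so Theorem 1 applies to contexts too.

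The orders of the factors of a shape sum to at most 1. Call the shape *dominant* if the sum is 1.

*A dominant shape has only one divergent factor.* Suppose it has several. Let the first in preorder have order $a>0$. Fix the non-divergent factors, give the first divergent factor length at most $T/2$, and give the others lengths in $[2T,4T]$. These words have total weight $\asymp T\asymp Z[2T,CT]$. So they have $P_m$-probability at least $c$ for some $m\in[2T,CT]$.

In these words, the path of the first divergent factor is fully expanded before time $T$. That context and the subtrees of the divergent symbols of $\beta(x_{0:T})$ can be varied independently. Hence the stack has order at most $1-a$. This contradicts Lemma 7.

*The divergent factor is a loop.* It is a context of order 1 in some component $\mathcal C$. All context series within $\mathcal C$ are comparable, so each is $\asymp(1-z)^{-1}$. Take a binary rule that stays in $\mathcal C$, and let $D$ be its child outside $\mathcal C$.

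Count contexts with one marked token. Their series is $O((1-z)^{-2})$. Those marked inside a copy of $D$ produced by this rule contribute $\gtrsim(1-z)^{-2}W_D'(z)$. So $W_D'(1)<\infty$. Heavy sequences have infinite mean, and hence $D$ is light.

Suppose $D$ is the right child. Mark one use of the rule, and let the contexts above and below it have lengths in $[T,2T]$. The marked words have total weight $\gtrsim T^2$. So for some $m\in[2T,CT]$, the expected number of uses on this path under $P_m$ is at least $cT$. Their copies of $D$ are all on the stack together, so the expected maximum height is at least $cT$.

On the other hand, (3) transfers to $P_m$ at times $t\le m-k$, and the height is always $O(k)$ at later times. Apply a union bound over a grid of times with spacing $\delta T$, for arbitrarily small fixed $\delta$. Since the height changes by $O(1)$ per token, its expected maximum is $o(T)$. This contradiction shows that $D$ is the left child. So $\mathcal C$ is a loop.

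*Entries.* Draw a word with probability proportional to $w(x)z^{|x|}$, and let $z\uparrow1$. Since $\sum_mZ_m=\infty$, prefix probabilities tend to those of $P_\infty$. Having an entry with $|x_0|\le\ell$ is determined by the first $\ell+1$ tokens. A word without such an entry has a non-dominant shape, or its non-divergent factors have total length greater than $\ell$. The first event has vanishing probability as $z\uparrow1$. The probability of the second tends to zero with $\ell$, uniformly in $z\geq 1/2$. ∎

### A.3 Proof of Theorem 3

We use the lattice Markov renewal theorem (see Asmussen, 2003, Ch. VII) in the following form. Let $M(r)$ be nonnegative square matrices with $|M(r)|=O(e^{-cr})$. Suppose $M(0)$ is nilpotent and $\sum_rM(r)$ is irreducible with spectral radius 1. Let $d_0$ be the gcd of the total lengths of closed walks. Choose phases $\phi$ modulo $d_0$ such that $M(r)[\sigma,\tau]>0$ implies $r\equiv\phi(\tau)-\phi(\sigma)$. Then $U=\sum_{i\ge0}M^{*i}$ satisfies
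$$U(r)=U^\infty(r)+O(e^{-cr}),\qquad U^\infty(r)[\sigma,\tau]=v(\sigma)u(\tau)\,[\![r\equiv\phi(\tau)-\phi(\sigma)]\!].\tag{7}$$
Here $v$ and $u$ are positive right and left Perron vectors. The error is exponential because the generating function of $U$ is meromorphic beyond the unit circle.

**Setup.** Fix an entry $x_0A_0\gamma$ into a loop $\mathcal C$. Constants may now depend on the entry. Index vectors and matrices by pairs of a nonterminal in $\mathcal C$ and a hidden state. Let $M(r)$ hold the weights of the loop rules that emit an item of length $r$, where a unit rule emits the empty item.

Positivity gives irreducibility, and it makes the phase depend only on the nonterminal. The spectral radius is 1, because the cycle series diverges at $z=1$ and converges below it. So (7) applies. Normalize $\phi(A_0)\equiv|x_0|$. Then $A$ can be leftmost at time $t$ only if $t\equiv\phi(A)$.

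The loop has order 1, so its footers involve no divergent symbols. Let the column vector $f(r)$ hold the weights of length-$r$ footers. It is summable.

Let $\mathcal X_t$ be the set of length-$t$ prefixes with this entry whose last token lies in an item. For $x\in\mathcal X_t$, consider the words $y$ of length $j$ that complete this item. Let the row vector $e_x(j)$ hold the total weight of the words $xy$, split by the next loop nonterminal and hidden state. Splitting at the start of the item, and using that $U$ is bounded, gives
$$\sum_{x\in\mathcal X_t}|e_x(j)|\le C\sum_{\ell\ge1}|M(\ell+j)|\le Ce^{-cj}.\tag{8}$$
Put $\psi(x)=\sum_je_x(j)v$. By (8), $\sum_{x\in\mathcal X_t}\psi(x)=O(1)$.

**Lemma 10.** *For a sequence $q$ of nonnegative column vectors, put*
$$\Phi^q_r(x)=\sum_{j\le r}e_x(j)\,(U*q)(r-j),\qquad\chi^q_r(m)=\sum_{\ell\le r}\sum_\tau u(\tau)\,q(\ell)[\tau]\,[\![m\equiv\ell+\phi(\tau)]\!].$$
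*Then, uniformly in $t$,*
$$\sum_{x\in\mathcal X_t}\big|\Phi^q_r(x)-\chi^q_r(t+r)\psi(x)\big|\le C\sum_{\ell\le r}e^{-c(r-\ell)}|q(\ell)|.$$

*Proof.* Set $U=0$ at negative arguments and extend $U^\infty$ periodically. The vector $e_x(j)$ is supported on phase $t+j$. So the difference inside the absolute value equals
$$\sum_{\ell\le r}\sum_{j\ge0}e_x(j)\,(U-U^\infty)(r-\ell-j)\,q(\ell).$$
Apply (7) when $j\le r-\ell$, and boundedness of $U^\infty$ otherwise. Then sum using (8). ∎

*Proof of Theorem 3.* On $\mathcal X_t$ we have $F_r=\Phi^f_r$. As $f$ is summable, the error in Lemma 10 tends to zero, and $\chi^f_r$ converges to a periodic function $\chi^f$.

First take an entry of positive $P_\infty$-probability. Every large admissible $m$ is the length of a word with this entry, so $\chi^f(m)>0$. It follows that
$$Z_m\asymp1\quad\text{for admissible }m.\tag{9}$$

Now take any entry. For fixed $x\in\mathcal X_t$, we have $P_m(x)=\chi^f(m)\psi(x)/Z_m+o(1)$. Thus $\chi^f(m)/Z_m$ converges to a constant $c_0$, which is positive since $\chi^f$ is not identically zero. So $P_\infty(x)=c_0\psi(x)$. A prefix that has reached the footer has summable completion weights, so by (9) its limiting probability is zero.

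Lemma 10 with $r=k$ and $t=m-k$ now gives $\sum_{x\in\mathcal X_{m-k}}|P_m(x)-P_\infty(x)|\to0$ as $k\to\infty$, uniformly in $m$. By Lemma 9, finitely many entries carry all but an arbitrarily small probability. When $m-k$ does not exceed the lengths of their headers, convergence on bounded prefixes suffices. This proves the theorem. ∎

The formula $P_\infty=c_0\psi$ also describes the process after the entry. It is a finite irreducible Markov renewal process with kernel $M(r)[\sigma,\tau]\,v(\tau)/v(\sigma)$. Its item lengths have exponential tails, and it visits each loop nonterminal at a positive linear rate.

### A.4 Proofs of Corollaries 4 and 5

Loop nonterminals are divergent. Under the hypothesis of Corollary 4, Lemma 8 therefore excludes loops. By Theorem 3, the targets are not deadline-free. Hence $\liminf_nk^*_\varepsilon(n)/n>0$ for some $\varepsilon>0$. ∎

In Corollary 5 the targets are deadline-free. Fix an entry. By (7) and (9), the $P_m$-probability of this entry together with an item or footer longer than $\ell$ is at most
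$$Cme^{-c\ell}+C\sum_{r>\ell}|f(r)|,$$
where $c$ does not depend on the entry. Take $\ell=(2/c)\log m$ and use Lemma 9. This bounds the stack height by $O(\log m)$ with probability $1-o(1)$. The stacks of that height are the states of the automaton. ∎

### A.5 Proof of Theorem 6

The hypothesis gives $n_i\to\infty$, $k_i=o(n_i)$ and $\varepsilon_i\to0$ such that
$$\mathrm{err}(m,k)\le\varepsilon_i\quad\text{for all }k\ge k_i\text{ and all admissible }m\le n_i.\tag{10}$$
We may assume $k_i\to\infty$. The targets are deadline-free, so A.3 applies. For fixed $x$, Theorem 1 and (2) show that $Q_k(x)$ converges along residue classes of $k$. By (10), all these limits equal $P_\infty(x)$:
$$Q_k(x)\to P_\infty(x).\tag{11}$$

Fix an entry. For $r\ge1$, let the column vectors $b(r)$ and $g(r)$ hold the weights of length-$r$ prefixes of items and of footers. Put $q=b+g$, with $q(0)=0$, and $V=U*q$. The entry of $V(r)$ at $A$ is the weight of the length-$r$ prefixes generated by $A\gamma$. For $x\in\mathcal X_t$ and $r\ge1$,
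$$H_r(x)=I_r(x)+\Phi^q_r(x),\tag{12}$$
where $I_r(x)$ counts windows whose last token lies in the current item.

**Lemma 11.** *The sequence $g$ is summable, and $b$ decays exponentially.*

*Proof.* Let $d$ be a multiple of $d_0$ and of the periods of the finitely many sequences below.

*Prefixes inside items.* Let $b_D(r)$ be the vector of prefix weights of a nonterminal $D$ that can occur inside an item. A rule $D\to BC$ contributes the prefixes of $B$, and the words of $B$ followed by prefixes of $C$. So the generating functions of the $b_D$ solve a linear system with nonnegative light coefficients. Its length-zero part is nilpotent, as $G$ has no left recursion.

An entry of $b_D$ with radius below 1 grows exponentially on every residue class. An entry with radius at least 1 depends only on irreducible blocks whose spectral radius at $z=1$ is at most 1. By (7), its generating function is then meromorphic beyond the unit circle, with poles in the closed disc only at roots of unity. On each residue class, such an entry is a polynomial plus $O(e^{-cr})$. In both cases, entrywise,
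$$b_D(r+d)\ge b_D(r)-Ce^{-cr}.\tag{13}$$
This also shows that a summable $b$ decays exponentially. It remains to prove that $q$ is summable. Suppose it is not.

*Growth of $V$.* All entries of $V$ at lengths $r+O(1)$ are comparable. This follows from $V(r+1)\le\rho V(r)$, positivity, and the strong connectivity of the loop. We claim that, for large $r$,
$$V(r+d)\ge(1+c/r)\,V(r).\tag{14}$$
If $V$ grows exponentially, this follows from Theorem 1. Otherwise $|q(r)|\asymp r^s$ for some $s>-1$. A fixed entry attains this order, and $q(r+d)-q(r)=o(r^s)$. By (7), entrywise,
$$V(r+d)-V(r)=\sum_{r<\ell\le r+d}U^\infty(r-\ell)\,q(\ell)+o(r^s)\ge cr^s.$$
Since $|V(r)|=O(r^{s+1})$, the claim follows.

*Growth of $H$.* Let $K$ be large. Suppose the current item of $x$ has so far used $\ell\le\sqrt K$ tokens. It then occupies $O(\ell)$ stack symbols, all light. So $I_r(x)$ is a sum of convolutions of the $b_D$ with row vectors of norm at most $w(x)C^\ell e^{-cj}$. The same bound holds for $e_x(j)$.

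Completing the item by a shortest word gives $\Phi^q_K(x)\ge w(x)C^{-\ell}$. Hence (12)–(14) imply
$$H_{K+d}(x)\ge(1-K^{-2})\,H_K(x)+\frac cK\,\Phi^q_K(x).\tag{15}$$
Call $x$ *fresh* if $\ell=1$. For fresh $x$ and large $k$,
$$H_k(x)\asymp\Phi^q_k(x)\asymp w(x)\,|V(k)|,\qquad P_\infty(x)\asymp w(x).$$
So for fresh $x$, (15) gives $H_{K+d}(x)\ge(1+c/K)H_K(x)$.

*Telescoping.* Fix an integer $J$. Let $E$ be the set of prefixes with our entry that satisfy three conditions:

- they end at the first token of the $JK$-th nonempty item;
- their length is at most $C_0JK$;
- none of their completed items is longer than $\sqrt K$.

For a suitable $C_0$, $P_\infty(E)$ tends to the probability of the entry as $K\to\infty$. Put $t_0=|x_0|+1$. For $x\in E$, (2) gives
$$Q_k(x)\le\frac{H_k(x)}{H_k(x_{0:t_0})}\prod_{t=t_0+1}^{|x|}\frac{H_{k-1}(x_{0:t})}{H_k(x_{0:t})}.$$
The first ratio is $O(P_\infty(x))$, since both prefixes are fresh. Multiply over $k=K+1,\dots,K+d$. The remaining ratios telescope in $k$ to $H_K(x_{0:t})/H_{K+d}(x_{0:t})$, and $JK-1$ of these prefixes are fresh. For large $K$,
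$$\prod_{k=K+1}^{K+d}\frac{Q_k(x)}{P_\infty(x)}\le Ce^{-cJ},$$
with constants independent of $J$.

Choose $J$ so that the right side is at most $2^{-d}$. For one of these $d$ windows, $Q_k(x)\le P_\infty(x)/2$ on a subset of $E$ of probability at least $P_\infty(E)/d$. By Theorem 3, $\mathrm{err}(m,k)\ge c$ for some admissible $m=O(K)$. Taking $K$ to be a small fixed fraction of $n_i$ contradicts (10). ∎

By Theorem 1, $|g|$ is now light or heavy. Up to constants, it is a finite sum of convolutions of summable word and prefix sequences of nonterminals. Its index is the least index among those sequences. So only finitely many indices occur over all entries, and a least one exists if any does.

**Upper bound.** For the fixed entry, put $\lambda_k=k^{-1-\alpha}$ if $|g|$ is heavy of index $\alpha$. If $|g|$ is light, put $\lambda_k=e^{-ck}$ with $c$ small. Set $\psi=0$ on extensions that leave the loop or are invalid.

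We bound three contributions, uniformly in $t$. Splitting at the start of the item gives
$$\sum_{x\in\mathcal X_{t+1}}I_{k-1}(x)\le C\sum_{r\ge k}|b(r)|\le C\lambda_k.$$
Windows that start a footer at time $t$ have total weight at most $C|g(k)|\le C\lambda_k$. The error in Lemma 10 at $r=k-1$ is also at most $C\lambda_k$. Together,
$$\sum_{x\in\mathcal X_t}\sum_a\big|H_{k-1}(xa)-\chi^q_{k-1}(t+k)\,\psi(xa)\big|\le C\lambda_k.\tag{16}$$
For large $k$, $\chi^q_{k-1}\ge c$ at every phase, since the item prefixes along a fixed cycle of the loop end at all phases.

For nonnegative vectors $y,y'$, the distance between their normalizations is at most $|y-y'|/|y'|$. Since $P_\infty=c_0\psi$, (16) gives
$$\sum_{x\in\mathcal X_t}P_\infty(x)\,\mathrm{TV}\big(Q_k(\cdot\mid x),P_\infty(\cdot\mid x)\big)\le C\lambda_k.$$

Given $\varepsilon$, choose $\ell$ so that the finitely many entries with $|x_0|\le\ell$ have probability at least $1-\varepsilon/2$. Couple the first $\ell+1$ tokens using (11), and the later tokens one at a time. With Theorem 3,
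$$\mathrm{err}(m,k)\le\varepsilon/2+o(1)+C_\varepsilon\,m\max\lambda_k.$$
The maximum is over those entries, and the $o(1)$ term tends to zero as $k\to\infty$, uniformly in $m$. This proves both upper bounds.

**Lower bound.** Take an entry with the least index $\alpha$, and let $\pi>0$ be its $P_\infty$-probability. For some loop nonterminal $B$, the entries of $g(k)$ at $B$ are at least $ck^{-1-\alpha}$ for all large $k$.

Call $x\in\mathcal X_t$ a *visit* if its derivation can continue to the sentential form $xB\gamma$. The unfinished part of its item is then nullable, and so occupies $O(1)$ stack symbols. By Lemma 11 and (12), $H_k(x)\le Cw(x)$. At each visit, $Q_k$ therefore starts a footer with probability at least $ck^{-1-\alpha}$.

Consider the event that $x_{0:t}\in\mathcal X_t$ and that at least $c_1t$ visits occur before time $t$. For small $c_1$, its $P_\infty$-probability tends to $\pi$ as $t\to\infty$. Its $Q_k$-probability is at most $\exp(-ctk^{-1-\alpha})$.

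Take an admissible $m\in[n-C,n]$, and put $k=\lfloor\delta n^{1/(1+\alpha)}\rfloor$ and $t=m-k$. For small fixed $\delta$ and all large $n$, Theorem 3 gives $\mathrm{err}(m,k)\ge\pi/2$. Hence $k^*_\varepsilon(n)=\Omega(n^{1/(1+\alpha)})$ for every $\varepsilon<\pi/2$. ∎
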